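# A sharp computational threshold for Bayesian empirical likelihood in heteroskedastic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian empirical likelihood bases a posterior on moment constraints alone, and efficient computation of this posterior has been posed as an open problem. We study the problem for least-squares constraints with a Gaussian prior, a fixed design with largest leverage $\tau$, and independent Gaussian errors with variances in $[1,\kappa]$. For suitably scaled designs and large samples (roughly $n\gg p^4$ when the leverages are even), we give a polynomial-time sampler whenever $\kappa\tau$ is bounded by a constant below 4. If the bound is any constant above 4, then unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time method can, for all designs, sample the posterior or approximate its first two moments or its marginal likelihood. This hardness holds for typical responses, and for $n/p$ ranging from a large constant to any polynomial in $p$. In a fixed-effects example, the limiting coverage of credible intervals reaches zero at the same threshold. A determinant factor causes both failures, and in the large-sample regime removing it repairs both.

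## 1 Introduction

Suppose that we observe $\mathcal D_n=\{(x_i,y_i)\}_{i=1}^n$ and wish to learn a regression coefficient $\theta\in\mathbb R^p$ without modelling the error variances. Bayesian empirical likelihood (Lazar, 2003) does so by combining a prior with the empirical likelihood of the constraints $h_i(\theta)=x_i(y_i-x_i^\top\theta)$. Tolerance of heteroskedasticity is one of the main reasons for using this likelihood (Owen, 1991).

The resulting posterior $p_{\mathrm{EL}}$ is difficult to compute, which is usually attributed to its non-convex support. Proposed methods include Hamiltonian Monte Carlo (Chaudhuri et al., 2017), variational Bayes (Yu and Bondell, 2024), and samplers for a penalized version (Chang et al., 2025). Ng et al. (2025) describe efficient computation as an open problem. They propose an expectation-propagation algorithm, EPEL, and justify it by a Bernstein–von Mises theorem for fixed dimension and a fixed data distribution.

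Existing theory suggests that a large enough sample removes the difficulty. Belloni and Chernozhukov (2009) show that a quasi-posterior can be sampled in polynomial time when it is suitably close to a Gaussian. That leaves open when $p_{\mathrm{EL}}$ has this property, and whether any efficient algorithm exists when it does not.

### 1.1 Contribution

We answer the computational question for fixed-design regression with heteroskedastic Gaussian errors and a Gaussian prior. The answer depends on the product of the variance ratio $\kappa$ and the largest leverage $\tau$.

Under a scaling condition and a large-sample condition, we show that $p_{\mathrm{EL}}$ is asymptotically a transformed Gaussian, reweighted by a determinant (Theorem 1). This gives a polynomial-time sampler when $\kappa\tau\le\Lambda<4$ (Theorem 2). For every $\Lambda>4$, sampling is NP-hard over designs with $\kappa\tau\le\Lambda$, and so is approximating the first two moments or the marginal likelihood (Theorem 3). Hardness holds under the same two conditions, so the constant 4 is sharp. It also holds when $\kappa$ and $n/p$ are bounded. Finally, we compute the limiting coverage of credible intervals in a fixed-effects model and find that it vanishes exactly from $\kappa\tau=4$ onwards (Theorem 4).

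We know of no earlier hardness result for this posterior. The closest threshold is the spectral one for Ising models (Eldan et al., 2022; Galanis et al., 2024). From the latter paper and from Sly (2010) we take the plan of encoding a maximum cut in weakly coupled bimodal components. Here the bimodality comes from integrating out nuisance parameters, an effect related to that of Neyman and Scott (1948).

Section 2 gives background and Section 3 describes the sampler. Section 4 contains the main results, Section 5 the example, and Section 6 a discussion. Complete proofs are in the Supplementary Material.

## 2 Background

### 2.1 Bayesian empirical likelihood

The profile empirical likelihood $\mathrm{EL}(\theta)$ is the maximum of $\prod_i w_i$ over probability vectors with $\sum_i w_ih_i(\theta)=0$. Put $\ell(\theta)=-\log\{n^n\mathrm{EL}(\theta)\}$ and $\varphi(v)=v-1-\log v$. We call $\sum_i\varphi(v_i)$ the *cost* of positive weights $v_i$. Among all multiples of a weight vector, the one with average 1 has the least cost. Hence

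$$
\ell(\theta)=\min\Big\{\sum_i\varphi(v_i):\ v_i>0,\ \sum_i v_ih_i(\theta)=0\Big\},\tag{1}
$$

with value $\infty$ if no such weights exist. For a prior $\pi_0$, the posterior is

$$
p_{\mathrm{EL}}(\theta\mid\mathcal D_n)=Z^{-1}\pi_0(\theta)e^{-\ell(\theta)},\qquad Z=\int\pi_0e^{-\ell}.
$$

The constraint in (1) says that $\theta$ is the weighted least-squares fit with weights $v$. Every set $\{\ell\le c\}$ is therefore a continuous image of a convex set, and is connected. The minimizer of $\ell$ is the least-squares estimator $\widehat\theta$.

### 2.2 Computational complexity

Our algorithms are randomized and may read as many binary digits of the data as their running time permits. We use two published results.

First, let $\mathrm{mc}(G)$ be the maximum cut of a graph with $m$ vertices and degrees at most 3. There is $\delta_0>0$ such that approximating $\mathrm{mc}(G)$ within $\delta_0m$ is NP-hard (Berman and Karpinski, 1999; Alimonti and Kann, 2000). A polynomial-time algorithm doing so with probability $2/3$ would imply $\mathrm{NP}=\mathrm{RP}$ (Ko, 1982).

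Second, let $V$ be convex on a ball of radius $U\ge1$ in $\mathbb R^p$, with $V$ and $\nabla V$ both $L$-Lipschitz. Projected Langevin Monte Carlo samples the density proportional to $e^{-V}$ on this ball, to total variation error $\delta$, in a number of steps polynomial in $p$, $U$, $L$ and $1/\delta$ (Bubeck et al., 2018, Theorem 1).

## 3 A sampler for Bayesian empirical likelihood

Let $X$ be the design matrix. In this section we replace $x_i$ by $(X^\top X)^{-1/2}x_i$ and $\theta$ by $(X^\top X)^{1/2}\theta$, and transform the prior accordingly. In these *normalized coordinates*, $\sum_ih_i(\theta)=\widehat\theta-\theta$.

### 3.1 Inverting the studentized constraint

Define

$$
S(\theta)=\sum_ih_i(\theta)h_i(\theta)^\top,\qquad R(\theta)=S(\theta)^{1/2},\qquad F(\theta)=\tfrac12\log\det S(\theta),
$$

and put $\widehat R=R(\widehat\theta)$ and $U=\sqrt p\log n$. For $\|u\|\le U$, let $\Gamma(u)$ be the solution of

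$$
\theta=\widehat\theta+R(\theta)u.\tag{2}
$$

Solving an estimating equation at a random right-hand side is an idea of Parzen et al. (1994). To recover $p_{\mathrm{EL}}$, the law of $u$ must account for the Jacobian of $\Gamma$. We use the law $\nu$ on $\{\|u\|\le U\}$ with density proportional to $e^{-V}$, where

$$
V(u)=\tfrac12\|u\|^2-\log\pi_0(\widehat\theta+\widehat Ru)-F(\widehat\theta+\widehat Ru).\tag{3}
$$

> **Algorithm 1.**
> 1. Draw $u$ from $\nu$ by projected Langevin Monte Carlo, to total variation error $1/n$.
> 2. Starting at $\widehat\theta$, iterate $\theta\leftarrow\widehat\theta+R(\theta)u$ a total of $\lceil5\log_2n\rceil$ times.
> 3. Output $\theta$ plus independent $\mathcal N(0,n^{-4}I)$ noise.

The last step absorbs numerical error.

### 3.2 A determinant correction

We also consider the corrected posterior

$$
p^{\det}_{\mathrm{EL}}(\theta\mid\mathcal D_n)\propto\pi_0(\theta)e^{-\ell(\theta)}\det S(\theta)^{-1/2}\,\mathbf 1\{\ell(\theta)\le U^2/4\}.
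$$

The same determinant appears in the Gaussian quasi-posterior of Frazier et al. (2023). Let $\nu_0$ be defined like $\nu$, with $F$ deleted from (3). For a Gaussian prior, $\nu_0$ is a Gaussian restricted to a ball.

## 4 The computational threshold

### 4.1 Notations and assumptions

The design is fixed and has full column rank. The responses are $y_i=x_i^\top\theta^\star+\sigma_i\xi_i$, with independent standard normal $\xi_i$. The prior is $\mathcal N(0,s^2I)$ for an arbitrary fixed $s$; Ng et al. (2025) use $s=10$. In the original coordinates, put $S^\star=\sum_i\sigma_i^2x_ix_i^\top$ and

$$
\tau=\max_ix_i^\top(X^\top X)^{-1}x_i,\qquad
\zeta=\max\Big\{\tau,\ \max_i\sigma_i^2x_i^\top(S^\star)^{-1}x_i\Big\}.
$$

The model may change with $n$. The constants $\Lambda$ and $b_0$ below do not.

- **(I)** $1\le\sigma_i^2\le\kappa$ for all $i$, and $\kappa\tau\le\Lambda$.
- **(II)** $(b_0\tau)^{-1}I\preceq X^\top X\preceq b_0nI$, and $\|\theta^\star\|^2\le b_0p$.
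- **(III)** $r_n:=\sqrt\zeta\,p^2\log^4n\to0$.

Assumption (II) fixes the scale of the design relative to the prior. Assumption (III) is a Lindeberg-type condition; when $\zeta\asymp p/n$, it reads $n\gg p^5\log^8n$. In the abstract, the sample size is thus to be read per parameter: (III) needs roughly $n/p\gg p^4$, which is narrower than $n\gg p^4$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Gamma_\#\nu$ for the image of $\nu$ under $\Gamma$. In Theorems 1 and 2, $C$ depends only on $\Lambda$, $b_0$ and $s$.

### 4.2 Asymptotic form of the posterior

**Theorem 1.** *Assume (I) to (III), with any $\Lambda$. For large $n$, with probability at least $1-C/\log n$, the map $\Gamma$ is well defined and*

$$
d_{\mathrm{TV}}(p_{\mathrm{EL}},\Gamma_\#\nu)\le Cr_n,\qquad
d_{\mathrm{TV}}(p^{\det}_{\mathrm{EL}},\Gamma_\#\nu_0)\le Cr_n.
$$

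**Sketch of the Proof.** Equation (2) is a contraction, $\ell(\Gamma(u))$ is close to $\|u\|^2/2$, and the Jacobian is close to $e^F$. Connectedness of the level sets controls the tails. See Section B.

*Remarks.* The corrected posterior can be sampled with a Gaussian draw in place of Step 1, whatever the value of $\Lambda$. The proof also shows that $2\ell(\theta^\star)$ is within $o_p(1)$ of a $\chi^2_p$ variable. Frequentist empirical likelihood regions are therefore valid on both sides of the threshold.

### 4.3 Polynomial-time sampling below the threshold

**Theorem 2.** *Assume (I) to (III) with $\Lambda<4$. For large $n$, with probability at least $1-C/\log n$, Algorithm 1 runs in time polynomial in $n$ and its output law is within $Cr_n$ of $p_{\mathrm{EL}}$ in total variation.*

**Sketch of the Proof.** Suppose that a fraction $a$ of the design in some direction belongs to noisy observations. The variance of $\widehat\theta$ in that direction is at most about $\kappa a$. The curvature of $F$ comes from the other observations and is at most about $\tau(1-a)$. The product is at most $\kappa\tau/4$, so $V$ is convex. See Section B.

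### 4.4 Hardness above the threshold

Let $k(p)$ be an even integer that is polynomially bounded in $p$ and computable in polynomial time. Let $\mathcal M_p$ be the class of $p$-dimensional models with $n=k(p)p$, $\theta^\star=0$ and $\zeta\le2p/n$ that satisfy (I), and (II) with $b_0=1$.

**Theorem 3.** *Fix $\Lambda>4$. There are $c>0$ and $k_0$, depending only on $\Lambda$ and $s$, such that the following holds whenever $k(p)\ge k_0$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm performs any one of these tasks on every model in $\mathcal M_p$ for all large $p$.*

*(a) Draw a vector of signs whose law, given the data, has expected total variation distance at most $1-\delta$ from the posterior law of $\operatorname{sgn}\theta$. Here $\delta>0$ is any fixed number.*

*(b) With probability $3/4$, estimate $\log Z$ within $cp$.*

*(c) With probability $3/4$, return $\widetilde\mu$ and $\widetilde\Sigma$ such that $\|\Sigma^{-1/2}(\widetilde\mu-\mu)\|\le c$ and $(1-c)\Sigma\preceq\widetilde\Sigma\preceq(1+c)\Sigma$, where $\mu$ and $\Sigma$ are the posterior mean and covariance.*

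**Sketch of the Proof.** We build a regression with one slope for each vertex of a graph and many group intercepts. A wrong slope spreads the residuals within a group, which widens the likelihood of that group's intercept. Integrating out the intercepts thus rewards wrong slopes. Above the threshold each slope is driven to one of two values, and their signs form a nearly maximum cut. See Section C.

*Remarks.* With $k(p)=2p^5$, the models in $\mathcal M_p$ satisfy (III), so Theorems 2 and 3 concern the same class and the constant 4 is sharp. For a design with equal leverages, the threshold is $n=\kappa p/4$. With $k(p)$ constant, hardness holds at a bounded variance ratio.

Only the design is chosen adversarially. The responses are drawn from the model, and the moment constraints are correct. Parts (a) and (c) apply in particular to every polynomial-time implementation of EPEL or variational Bayes. The shape of the support does not by itself explain the result: the Bayesian bootstrap (Rubin, 1981) has the same support and needs one weighted least-squares fit per draw.

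## 5 Example: fixed-effects regression

Take one slope $z$ and $\beta=p-1$ intercepts $\eta_g$, all with true value zero. For even $k$ and $i=1,\dots,k$, let

$$
y_{gi}=\eta_g+(-1)^iz+\xi_{gi}\quad(g=1,\dots,\beta),\qquad
y_{0i}=\sqrt\beta\,z+\sqrt\kappa\,\xi_{0i}.\tag{4}
$$

Set $\kappa=4\rho k$ for fixed $\rho>0$, so that $\kappa\tau\to4\rho$ as $p\to\infty$. Let $\widehat z$ be the least-squares slope, $\widehat s$ its sandwich standard error (White, 1980), and $c_\alpha=\Phi^{-1}(1-\alpha/2)$.

**Theorem 4.** *In model (4), let $p\to\infty$ with $k\ge p^5$. Then $\widehat s\to0$ in probability, and $\widehat z/\widehat s$ is asymptotically standard normal. The equal-tailed $1-\alpha$ credible interval for $z$ under $p_{\mathrm{EL}}$ has limiting coverage*

$$
2\Phi\big(c_\alpha\sqrt{(1-\rho)_+}\big)-1.
$$

*If $\rho>1$, the posterior of $z$ concentrates at $\operatorname{sgn}(\widehat z)\sqrt{\rho-1}$. Under $p^{\det}_{\mathrm{EL}}$, the limiting coverage is $1-\alpha$ for every $\rho$.*

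The proof is in Section D. For a nominal 95% interval, the formula gives the following values.

| Limit of $\kappa\tau$ | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|
| Limiting coverage under $p_{\mathrm{EL}}$ | 0.91 | 0.83 | 0.67 | 0 |

This is compatible with the fixed-model theorem of Ng et al. (2025). It shows that the usual Gaussian limit is not uniform over heteroskedastic models, however slowly $p$ grows.

## 6 Discussion

Unless $\mathrm{NP}=\mathrm{RP}$, Bayesian empirical likelihood has no efficient general-purpose algorithm, even for least squares. Under (II) and (III), the boundary is $\kappa\tau=4$, and the determinant correction removes the obstruction for every bounded value of $\kappa\tau$.

There are three limitations. First, hardness concerns the worst design in a class, and a particular design above the threshold may be easy. Second, Theorems 1 and 2 need (III), under which the threshold value of $\kappa$ is large. We do not know whether every design below the threshold is tractable when $n/p$ is moderate. Third, our positive results cover only least-squares constraints.

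## References

Alimonti, P. and Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* 237, 123–134.

Araki, H. and Yamagami, S. (1981). An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81, 89–96.

Belloni, A. and Chernozhukov, V. (2009). On the computational complexity of MCMC-based estimators in large samples. *Ann. Statist.* 37, 2011–2055.

Berman, P. and Karpinski, M. (1999). On some tighter inapproximability results. *Proc. ICALP*, 200–209.

Bubeck, S., Eldan, R. and Lehec, J. (2018). Sampling from a log-concave distribution with projected Langevin Monte Carlo. *Discrete Comput. Geom.* 59, 757–783. arXiv:1507.02564.

Chang, J., Tang, C. Y. and Zhu, Y. (2025). Bayesian penalized empirical likelihood and Markov chain Monte Carlo sampling. *J. R. Stat. Soc. B*. arXiv:2412.17354.

Chaudhuri, S., Mondal, D. and Yin, T. (2017). Hamiltonian Monte Carlo sampling in Bayesian empirical likelihood computation. *J. R. Stat. Soc. B* 79, 293–320.

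Eldan, R., Koehler, F. and Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields* 182, 1035–1051.

Frazier, D. T., Kohn, R., Drovandi, C. and Gunawan, D. (2023). Reliable Bayesian inference in misspecified models. arXiv:2302.06031.

Galanis, A., Kalavasis, A. and Kandiros, A. V. (2024). On sampling from Ising models with spectral constraints. arXiv:2407.07645.

Ko, K.-I. (1982). Some observations on the probabilistic algorithms and NP-hard problems. *Inform. Process. Lett.* 14, 39–43.

Lazar, N. A. (2003). Bayesian empirical likelihood. *Biometrika* 90, 319–326.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Ng, K., Yu, W. and Bondell, H. D. (2025). Expectation-propagation for Bayesian empirical likelihood inference. arXiv:2510.21174.

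Owen, A. B. (1991). Empirical likelihood for linear models. *Ann. Statist.* 19, 1725–1747.

Owen, A. B. (2013). Self-concordance for empirical likelihood. *Canad. J. Statist.* 41, 387–397.

Parzen, M. I., Wei, L. J. and Ying, Z. (1994). A resampling method based on pivotal estimating functions. *Biometrika* 81, 341–350.

Rubin, D. B. (1981). The Bayesian bootstrap. *Ann. Statist.* 9, 130–134.

Sly, A. (2010). Computational transition at the uniqueness threshold. *Proc. FOCS*, 287–296.

White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. *Econometrica* 48, 817–838.

Yu, W. and Bondell, H. D. (2024). Variational Bayes for fast and accurate empirical likelihood inference. *J. Amer. Statist. Assoc.* 119, 1089–1101.

---

# Supplementary Material

## A Bounds on the cost of reweighting

The following bounds are of the standard self-concordance type; compare Owen (2013). For $|x|<1$ and $v>0$,

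$$
\varphi(1+x)\le\frac{x^2}{2(1-|x|)},\qquad
\varphi(v)\ge x(v-1)-\varphi(1-x).\tag{5}
$$

The first follows from the power series. The second follows by minimizing $\varphi(v)-x(v-1)$ over $v$.

**Lemma 1.** *Let $S=\sum_ih_ih_i^\top$ be invertible, with $\max_ih_i^\top S^{-1}h_i\le\chi^2$. For a vector $g$, put $t=\|S^{-1/2}g\|$. Positive weights with $\sum_i(v_i-1)h_i=g$ cost at least $t^2/\{2(1+\chi t)\}$. If $\chi t<1$, the weights $v_i=1+h_i^\top S^{-1}g$ satisfy this constraint, obey $|v_i-1|\le\chi t$, and cost at most $t^2/\{2(1-\chi t)\}$.*

*Proof.* The numbers $a_i=h_i^\top S^{-1}g$ satisfy $|a_i|\le\chi t$ and $\sum_ia_i^2=t^2$. The upper bound follows from the first inequality in (5). For the lower bound, sum the second inequality with $x=a_i/(1+\chi t)$. The linear terms sum to $t^2/(1+\chi t)$. By the first inequality, the subtracted terms sum to at most half of this. ∎

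**Lemma 2.** *Let $e_1,\dots,e_k$ be real numbers with mean $\bar e$ and variance $\widehat\sigma^2=k^{-1}\sum_i(e_i-\bar e)^2>0$. Put $M=\max_i|e_i-\bar e|/\widehat\sigma$ and $x=|\eta-\bar e|/\widehat\sigma$. Positive weights giving weighted mean $\eta$ cost at least $kx^2/\{2(1+Mx)\}$. If $Mx<1$, there are such weights with sum $k$, with $|v_i-1|\le Mx$, and with cost at most $kx^2/\{2(1-Mx)\}$.*

*Proof.* Rescaling weights to have sum $k$ does not increase their cost. Apply Lemma 1 with $h_i=e_i-\bar e$ and $g=k(\eta-\bar e)$. ∎

## B Proofs of Theorems 1 and 2

We use normalized coordinates, translated together with the prior so that $\theta^\star=0$. Then

$$
\sum_ix_ix_i^\top=I,\qquad\|x_i\|^2\le\tau,\qquad y_i=\sigma_i\xi_i,\qquad I\preceq S^\star\preceq\kappa I.
$$

Put $m_i=x_i^\top(S^\star)^{-1}x_i$. We have $m_i\le\tau$, $\sigma_i^2m_i\le\zeta$ and $\sum_i\sigma_i^2m_i=p$. Also $r_n=\sqrt\zeta\,U^4\ge U^4/\sqrt n$. We take $n$ large throughout.

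By (II), a point $\theta$ corresponds to an original parameter of norm at most $\sqrt{b_0p}+\sqrt{b_0\tau}\|\theta\|$. Hence

$$
\begin{gathered}
\log\pi_0(\theta)\ge-C(p\log n+\tau\|\theta\|^2),\\
\|\nabla\log\pi_0(\theta)\|\le C(\sqrt{\tau p}+\tau\|\theta\|),\qquad
0\preceq-\nabla^2\log\pi_0\preceq C\tau I.
\end{gathered}\tag{6}
$$

**Step 1: concentration of $S$.** Let

$$
\bar S(\theta)=\mathbb ES(\theta)=S^\star+\sum_i(x_i^\top\theta)^2x_ix_i^\top,
$$

and put $\widetilde x_i=(S^\star)^{-1/2}x_i$. Then $(S^\star)^{-1/2}(S-\bar S)(S^\star)^{-1/2}=N_0-2\sum_j\theta_jN_j$, where

$$
N_0=\sum_i(y_i^2-\sigma_i^2)\widetilde x_i\widetilde x_i^\top,\qquad
N_j=\sum_iy_ix_{ij}\widetilde x_i\widetilde x_i^\top.
$$

By independence,

$$
\mathbb E\|N_0\|_F^2=2\sum_i\sigma_i^4m_i^2\le2\zeta p,\qquad
\mathbb E\sum_{j\ge1}\|N_j\|_F^2=\sum_i\sigma_i^2\|x_i\|^2m_i^2\le\tau^2p,
$$

and $\mathbb E\|\widehat\theta\|^2\le\kappa p$. With probability at least $1-C/\log n$, none of these three quantities exceeds $\log n$ times its bound, and $\max_i\xi_i^2\le4\log n$. We work on this event.

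On the ball $\mathcal B=\{\|\theta\|\le5\sqrt\kappa\,U\}$, it follows that

$$
\big\|(S^\star)^{-1/2}\{S(\theta)-\bar S(\theta)\}(S^\star)^{-1/2}\big\|_F\le C\sqrt\zeta\,U^2.\tag{7}
$$

Consequently, for $\theta\in\mathcal B$,

$$
S(\theta)\succeq(1-Cr_n)S^\star\succeq\tfrac12I,\qquad
S(\widehat\theta)\preceq(1+Cr_n)S^\star+\kappa\tau U^2I\preceq2\kappa I.\tag{8}
$$

On $\mathcal B$ we also have $h_i^\top S^{-1}h_i\le4\{y_i^2+(x_i^\top\theta)^2\}m_i\le C\zeta U^2$. Put $u(\theta)=R(\theta)^{-1}(\theta-\widehat\theta)$. Lemma 1 with $g=\theta-\widehat\theta$ gives

$$
\big|\ell(\theta)-\tfrac12\|u(\theta)\|^2\big|\le Cr_n
\qquad\text{if }\theta\in\mathcal B\text{ and }\|u(\theta)\|\le U.\tag{9}
$$

Since $(S^\star)^{-1/2}\widehat\theta$ is standard normal, (7) and (9) at $\theta=0$ prove the $\chi^2_p$ remark after Theorem 1.

**Step 2: the map $\Gamma$.** Let $H(\theta)$ have rows $h_i(\theta)^\top$, so that $R=(H^\top H)^{1/2}$. Araki and Yamagami (1981) prove that $\|(A^\top A)^{1/2}-(B^\top B)^{1/2}\|_F\le\sqrt2\|A-B\|_F$. Therefore

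$$
\|R(\theta)-R(\theta')\|_F\le\sqrt2\,\|H(\theta)-H(\theta')\|_F\le\sqrt{2\tau}\,\|\theta-\theta'\|.
$$

For $\|u\|\le U$, the right side of (2) is thus a contraction of $\mathbb R^p$ with constant $\sqrt{2\tau}\,U\le1/2$. By (8), its fixed point satisfies

$$
\|\Gamma(u)-\widehat\theta\|\le3\sqrt\kappa\,U,\qquad
\|\Gamma(u)-\widehat\theta-\widehat Ru\|\le3\sqrt{2\kappa\tau}\,U^2\le CU^2.\tag{10}
$$

Both $\Gamma(u)$ and $\widehat\theta+\widehat Ru$ lie in the interior of $\mathcal B$, where $R$ is smooth and invertible. By the implicit function theorem, $\Gamma$ is a diffeomorphism onto its image $\mathcal K$, with inverse $u(\cdot)$. Its derivative is $(I-E)^{-1}R(\Gamma(u))$, where $\|E\|\le\sqrt{2\tau}\,U$. Hence

$$
\big|\log\det\nabla\Gamma(u)-F(\Gamma(u))\big|\le Cp\sqrt\tau\,U\le Cr_n.\tag{11}
$$

**Step 3: derivatives of $F$.** Let dots denote derivatives in a direction $a$, at a point of $\mathcal B$. Since $H$ is affine,

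$$
\dot F=\langle HS^{-1/2},\dot HS^{-1/2}\rangle,\qquad
\ddot F=\|\dot HS^{-1/2}\|_F^2-\tfrac12\|S^{-1/2}\dot SS^{-1/2}\|_F^2.
$$

The matrix $HS^{-1/2}$ has orthonormal columns, so $\|S^{-1/2}\dot SS^{-1/2}\|_F\le2\|\dot HS^{-1/2}\|_F$. Put $B=\sum_im_ix_ix_i^\top\preceq\tau I$. By (8),

$$
\|\dot HS^{-1/2}\|_F^2=\sum_i(x_i^\top a)^2x_i^\top S^{-1}x_i\le(1+Cr_n)a^\top Ba.
$$

It follows that

$$
\|\nabla F\|\le\sqrt{2p\tau},\qquad|a^\top\nabla^2F\,a|\le(1+Cr_n)a^\top Ba.\tag{12}
$$

**Step 4: proof of Theorem 1.** By (6), (10) and (12), moving from $\Gamma(u)$ to $\widehat\theta+\widehat Ru$ changes $F$ and $\log\pi_0$ by at most $C\sqrt\tau\,U^3$. Together with (9) and (11), this gives

$$
\pi_0(\Gamma(u))\,e^{-\ell(\Gamma(u))}\det\nabla\Gamma(u)=e^{-V(u)+O(r_n)}
\qquad(\|u\|\le U).\tag{13}
$$

So the posterior conditioned on $\mathcal K$ is within $Cr_n$ of $\Gamma_\#\nu$.

On the boundary of $\mathcal K$ we have $\|u\|=U$, so $\ell>U^2/4$ by (9). The set $\{\ell\le U^2/4\}$ is connected and contains $\widehat\theta$, and therefore lies inside $\mathcal K$. Its complement contributes at most $e^{-U^2/4}$ to $Z$. Integrating (13) over $\|u\|\le1$, and using (6) and $F\ge-p$, gives $Z\ge e^{-Cp\log n}$. Since $U^2=p\log^2n$,

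$$
p_{\mathrm{EL}}(\ell>U^2/4\mid\mathcal D_n)\le1/n.\tag{14}
$$

This proves the first bound.

For the corrected posterior, $F$ cancels in (13). Its support lies between $\Gamma(\{\|u\|\le U/2\})$ and $\mathcal K$. The Gaussian underlying $\nu_0$ has covariance at most $I$. Comparing its exponent at the mean and at zero shows that the mean has norm at most $C\sqrt{p\log n}\le U/4$. It therefore gives probability at most $1/n$ to $\{\|u\|>U/2\}$. This proves the second bound. ∎

**Step 5: convexity.** Let $P$ be the sum of $x_ix_i^\top$ over the observations with $\sigma_i^2>\sqrt\zeta/\tau$, so that $0\preceq P\preceq I$. For these observations, $m_i\le\zeta/\sigma_i^2\le\tau\sqrt\zeta$. Thus

$$
S^\star\preceq\kappa P+(\sqrt\zeta/\tau)I,\qquad B\preceq\tau(I-P)+\tau\sqrt\zeta\,I.
$$

The largest eigenvalue of a product of two positive semidefinite matrices is monotone in each factor. The two upper bounds commute, so

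$$
\lambda_{\max}(S^\star B)\le\max_{0\le a\le1}(\kappa\tau a+\sqrt\zeta)(1-a+\sqrt\zeta)
\le\frac{\kappa\tau}4+C\sqrt\zeta.
$$

By (8), $\|\widehat RB\widehat R\|\le\kappa\tau/4+Cr_n$. Equations (6) and (12) now give, on $\{\|u\|\le U\}$,

$$
\Big(1-\frac{\kappa\tau}4-Cr_n\Big)I\preceq\nabla^2V\preceq CI,\qquad\|\nabla V\|\le CU.
$$

**Step 6: proof of Theorem 2.** If $\Lambda<4$, then $V$ is convex, and Section 2.2 shows that Step 1 of the algorithm takes polynomial time. Since $\sqrt\kappa\,U\le\sqrt{\Lambda n}\log n$, Step 2 computes $\Gamma(u)$ within $n^{-3}$. Each update has a polynomially bounded Lipschitz constant, so polynomially many digits keep the rounding error of this order too. After Step 3, these errors contribute $O(1/n)$ in total variation.

It remains to show that the added noise barely changes $p_{\mathrm{EL}}$. On $\{\ell\le U^2/4\}$ we have $\|u(\theta)\|\le0.8U$, and $\|\nabla u\|\le3$ on $\mathcal K$. A shift of length at most $1/n$ from this set therefore stays in $\mathcal K$. By (6) and (9), it changes the log posterior density by at most $Cr_n$. By (14), it changes the posterior by at most $Cr_n$ in total variation. The noise has length above $1/n$ with probability at most $1/n$. ∎

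## C Proof of Theorem 3

### C.1 The design

Choose a rational $\rho\in(1,2)$ with $4\rho<\Lambda$. Choose a rational $\lambda\in(0,1]$ such that $\omega:=\lambda^2/s^2<1-1/\rho$. Let $\epsilon$ be the reciprocal of a large integer, and put $\beta=\epsilon^{-8}$, so that $\sqrt\beta=\epsilon^4\beta$.

We fix $\epsilon$ first and $k_0$ afterwards. In this section $C$ and $c_1,c_2,c_3$ depend only on $\rho$, $\lambda$ and $s$, while $K$ may also depend on $\epsilon$. The symbol $o(1)$ denotes a deterministic bound that tends to zero as $k\to\infty$ for fixed $\epsilon$, uniformly in the graph.

Let $G$ have $m$ vertices and degrees at most 3. Its Laplacian $L$ satisfies $\|L\|\le6$. Let $\mathbf e_j$ be the coordinate vectors of $\mathbb R^m$. Form a list $a_1,\dots,a_q$ with $\beta$ copies of $\mathbf e_j$ for each vertex $j$, and $\beta$ copies of $\epsilon(\mathbf e_j-\mathbf e_l)$ for each edge $jl$. Then $\sum_ga_ga_g^\top=\beta(I+\epsilon^2L)$.

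Put $p=q+m$, $k=k(p)$ and $\kappa=4\rho k$. Note that $\beta m\le q\le p\le3\beta m$. The data consist of $q$ *quiet* groups and $m$ *loud* groups, each of size $k$:

$$
y_{gi}=\eta_g+(-1)^ia_g^\top z+\xi_{gi},\qquad
y_{ji}=\sqrt\beta\,z_j+\sqrt\kappa\,\xi_{ji}.
$$

The parameter is $\theta=(\lambda\sqrt\beta\,z,\eta)$, with true value zero. A group *involves* vertex $j$ if its regression function depends on $z_j$. Each vertex is involved in one loud group and at most $4\beta$ quiet groups.

Put $D=I+\epsilon^2L/2$. In the coordinates $(z,\eta)$, the Gram matrix is $\operatorname{diag}(2k\beta D,kI)$. Hence $1/k\le\tau\le(1+1/\beta)/k$, and (I) holds for small $\epsilon$. In the coordinates $\theta$, the Gram matrix is $\operatorname{diag}(2kD/\lambda^2,kI)$, so (II) holds with $b_0=1$ for large $m$.

Finally, $\zeta=\tau$. For quiet rows this uses $S^\star\succeq X^\top X$, and for loud rows it uses the fact that each is repeated $k$ times. The model therefore belongs to $\mathcal M_p$.

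### C.2 The marginal posterior of the slopes

Let $\psi(x)$ be the projection of $x$ onto $[-1,1]$, applied coordinatewise to vectors. Define

$$
f(x)=\tfrac12\log(1+x^2)-\rho^{-1}\{x\psi(x)-\tfrac12\psi(x)^2\}-\tfrac12\omega x^2.
$$

This function is even. On $[0,1]$ its derivative is $x\{(1+x^2)^{-1}-\rho^{-1}-\omega\}$, and on $[1,\infty)$ its derivative is at most $-\omega x$. Since $1/2<\rho^{-1}+\omega<1$, it has exactly two maximizers $\pm z_0$, with $0<z_0<1$ and $f''(z_0)<0$. Hence, for some $c_1>0$,

$$
f(x)\le f(z_0)-c_1(|x|-z_0)^2\qquad(x\in\mathbb R).\tag{15}
$$

Set $\operatorname{sgn}0=1$. Write $d(z)=z-z_0\operatorname{sgn}z$, and let $\operatorname{cut}(z)=\frac14(\operatorname{sgn}z)^\top L\operatorname{sgn}z$ be the size of the cut defined by the signs. Put

$$
c_2=2z_0^2(1-1/\rho),\qquad A=\tfrac q2\log(2\pi/k)+\beta mf(z_0).
$$

The unnormalized marginal posterior density of $z$ is

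$$
W(z)=e^{-\beta\omega\|z\|^2/2}\int e^{-\ell(z,\eta)-\|\eta\|^2/(2s^2)}\,d\eta.
$$

**Lemma 3.** *For small $\epsilon$ and $k\ge k_0(\epsilon)$, with probability at least $1-3/m$,*

$$
\log W(z)\le A+\beta\{c_2\epsilon^2\operatorname{cut}(z)-c_3\|d(z)\|^2+C\epsilon^4m\}
\quad\text{for all }z,\tag{16}
$$

$$
\log\int W(z)\,dz\ge A+\beta\{c_2\epsilon^2\mathrm{mc}(G)-C\epsilon^4m\}.\tag{17}
$$

*Proof.* **Step 1: a typical event.** Call a group *regular* if $\max_i|\xi_i|\le k^{1/8}$ and the averages of $\xi_i$, $(-1)^i\xi_i$ and $\xi_i^2-1$ are at most $k^{-3/8}$ in absolute value. By Gaussian and chi-squared tail bounds, the probability of irregularity decays faster than every power of $k$. Call a vertex *bad* if an irregular group involves it, and *good* otherwise.

Let $Y_j$ be the largest value of

$$
1+\max_i\xi_i^2+\big|\log|\xi_1-\xi_3|\big|
$$

among the groups involving $j$. Since $\mathbb EY_j^4\le Kk$, the Cauchy–Schwarz inequality shows that $Y_j\mathbf 1\{j\text{ bad}\}$ has second moment at most $k^{-8}$ for large $k$. These variables are independent for non-adjacent vertices. The variables $\gamma_j=k^{-1/2}\sum_i\xi_{ji}$, formed from the loud groups, are independent standard normals. By Chebyshev's inequality, with probability at least $1-3/m$,

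$$
\sum_{j\text{ bad}}Y_j\le m/k^3,\qquad\sum_j\gamma_j^2\le2m.\tag{18}
$$

The rest of the proof is deterministic on this event.

**Step 2: the constraints.** Put $b_g=a_g^\top z$ and $e_{gi}=\xi_{gi}-(-1)^ib_g$. The constraints in (1) say that the $e_{gi}$ have weighted mean $\eta_g$ in each quiet group, and that for each vertex

$$
\begin{gathered}
\sqrt{\beta\kappa}\sum_iv_{ji}\xi_{ji}=\beta z_j\sum_iv_{ji}-\sum_g(a_g)_jT_g,\\
\text{where }\ T_g=\sum_iv_{gi}(-1)^i(e_{gi}-\eta_g).
\end{gathered}\tag{19}
$$

The unweighted mean of the $e_{gi}$ is $\bar\xi_g$. For a regular quiet group, the quantities in Lemma 2 satisfy

$$
\widehat\sigma^2=(1+o(1))(1+b_g^2),\qquad M\le3k^{1/8},\tag{20}
$$

uniformly in $b_g\in\mathbb R$.

Since $\varphi(v)\ge(\sqrt v-1)^2$, we have $|v-1|\le2\sqrt{\varphi(v)}+\varphi(v)$. A group of cost at most $k^{1/4}$ therefore has $\sum_i|v_i-1|\le3k^{5/8}$. If such a group is quiet and regular, and $|b_g|\le k^{1/8}$, then $|e_{gi}-\eta_g|\le4k^{1/8}$. Replacing its weights by 1 gives

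$$
T_g=-kb_g+O(k^{3/4}).\tag{21}
$$

**Step 3: the upper bound.** Let

$$
\Omega=\{(z,\eta):\ \ell\le p\log k,\ \ \beta\omega\|z\|^2/4\le p\log k\}.
$$

The part of $W(z)$ coming from outside $\Omega$ is at most $k^{-p}(2\pi s^2)^{q/2}e^{-\beta\omega\|z\|^2/4}$. For large $k$ this is at most $\exp\{A-\beta\omega\|d(z)\|^2/4\}$, because $f(z_0)\ge0$, $q\ge\beta m$ and $\|d(z)\|^2\le\|z\|^2+m$.

Now fix a point of $\Omega$ and take the optimal weights in (1). Call a vertex *tame* if every group involving it is regular and costs at most $k^{1/4}$, and if $|z_l|\le k^{1/8}$ at the vertex and its neighbours. By (18) and the definition of $\Omega$, at most $Kmk^{-1/4}\log k$ vertices are not tame.

At a tame vertex, (19), (21) and $\kappa=4\rho k$ give

$$
k^{-1/2}\sum_iv_{ji}\xi_{ji}=\sqrt{\beta/\rho}\,(Dz)_j+o(1).\tag{22}
$$

Apply (5) to its loud group with $x=\sqrt{\beta/(\rho k)}\,\psi(z_j)\xi_{ji}$. That group costs at least

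$$
\frac\beta\rho\{\psi(z_j)(Dz)_j-\tfrac12\psi(z_j)^2\}-\sqrt\beta\,|\gamma_j|-o(1).
$$

Over the vertices that are not tame, the Cauchy–Schwarz inequality gives $\beta\sum_j|(Dz)_j|\le Kmk^{-1/8}\log k=o(1)m$. Let $\ell_g(\eta_g)$ be the least cost of giving quiet group $g$ the weighted mean $\eta_g$. Using (18), we obtain throughout $\Omega$

$$
\ell\ge\sum_g\ell_g(\eta_g)+\frac\beta\rho\{\psi(z)^\top Dz-\tfrac12\|\psi(z)\|^2\}-C\epsilon^4\beta m.\tag{23}
$$

For a regular group, Lemma 2, (20) and dominated convergence give

$$
\int e^{-\ell_g(\eta_g)}\,d\eta_g\le(1+o(1))\sqrt{2\pi(1+b_g^2)/k}.
$$

For any group, the integral is at most the range of the $e_{gi}$, which is at most $2(1+\max_i|\xi_{gi}|)\sqrt{1+b_g^2}$. By (18), the irregular groups together contribute an extra factor of at most $e^{o(1)m}$.

Integrate the bound (23) over $\eta$, and use $\log(1+x)\le x$ for the edge groups. The logarithm of the part of $W(z)$ coming from $\Omega$ is at most

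$$
\tfrac q2\log(2\pi/k)+\beta\Big\{\sum_jf(z_j)+\tfrac12\epsilon^2(z-\psi(z)/\rho)^\top Lz+C\epsilon^4m\Big\}.
$$

Both $z$ and $\psi(z)$ are within $\|d(z)\|$ of $z_0\operatorname{sgn}z$. The middle term in braces is therefore at most

$$
c_2\epsilon^2\operatorname{cut}(z)+C\epsilon^2(\sqrt m\,\|d\|+\|d\|^2)
\le c_2\epsilon^2\operatorname{cut}(z)+\tfrac12c_1\|d\|^2+C\epsilon^4m
$$

for small $\epsilon$. With (15), this proves (16) for $c_3=\min(c_1/2,\omega/4)$.

**Step 4: feasible weights for the lower bound.** Choose $z^\circ\in\{-z_0,z_0\}^m$ defining a maximum cut. Call a quiet group *bad* if it involves a bad vertex, and *good* otherwise.

For each group put $\iota=|\xi_1-\xi_3|/(8k)$. For the residuals of any quiet group, or the $\xi_{ji}$ of any loud group, we have $M\le\sqrt k$ and $\widehat\sigma\ge|\xi_1-\xi_3|/\sqrt{2k}$. By Lemma 2, every weighted mean within $2\iota$ of $\bar\xi$ is attained by weights in $[1/2,3/2]$ with sum $k$.

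We integrate over the following box.

| Coordinate | Good | Bad |
|---|---|---|
| $z_j$ | within $\epsilon^4$ of $z_j^\circ$ | $\sqrt{\beta/\kappa}\,z_j$ within $\iota_j$ of $\bar\xi_j$ |
| $\eta_g$ | within $k^{-3/8}$ of $\bar\xi_g$ | within $\iota_g$ of $\bar\xi_g$ |

At each point of the box we construct weights satisfying all constraints.

*Good quiet groups.* By Lemma 2 and (20), there are weights of cost at most

$$
(1+o(1))\frac{k(\eta_g-\bar\xi_g)^2}{2(1+b_g^2)}\le k^{1/4}.
$$

Hence (21) holds for them.

*Bad quiet groups.* Let $Y$ be the largest $Y_j$ among the bad vertices involved. Take weights in $[1/2,3/2]$ with weighted mean $\eta_g$, and multiply them by $k^{-4}e^{-2Y}$. This preserves the weighted mean, and the cost is at most $k^2Y$. On the box, $|e_{gi}-\eta_g|\le C\sqrt{kY}$. Therefore $|T_g|\le e^{-Y}/(8k)$ for large $k$. This is at most 1, and at most $\iota_j$ for each bad vertex $j$ involved.

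*Loud groups.* We use weights with sum $k$, so that (19) prescribes the weighted mean of the $\xi_{ji}$. At a bad vertex, the prescribed mean is within $\iota_j\{1+4\beta/(k\sqrt{\beta\kappa})\}\le2\iota_j$ of $\bar\xi_j$. It is attained at cost at most $k$.

At a good vertex, the prescribed mean is given by (22), with $(Dz)_j$ replaced by

$$
t_j=z_j+\tfrac12\epsilon^2\sum_{l\sim j,\ l\text{ good}}(z_j-z_l).
$$

Here $|t_j|\le C$ and $|\gamma_j|\le k^{1/8}$. By Lemma 2, this mean is attained at cost at most

$$
\tfrac12(1+o(1))\big\{\sqrt{\beta/\rho}\,|t_j|+|\gamma_j|+o(1)\big\}^2
\le\frac\beta{2\rho}t_j^2+C\sqrt\beta\,(1+\gamma_j^2).
$$

**Step 5: integration over the box.** By (1), $\ell$ is at most the total cost of these weights. Each good quiet group contributes a factor of at least $(1-o(1))\sqrt{2\pi(1+b_g^2)/k}$. The costs, interval lengths and prior factors attached to a bad vertex $j$ and its groups contribute at least $e^{-Kk^2Y_j}$. By (18), their product is at least $e^{-Km/k}$. The intervals for the good slopes contribute at least $\epsilon^{4m}\ge e^{-\epsilon^4\beta m}$.

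In the good terms, replacing $z$ by $z^\circ$ changes the logarithm by at most $C\epsilon^4\beta m$. Restoring the terms omitted at bad vertices and their neighbours changes it by at most $Kmk^{-3}\log k$. Hence

$$
\begin{aligned}
\log\int W\ge{}&\tfrac q2\log(2\pi/k)+\tfrac12\sum_g\log\{1+(a_g^\top z^\circ)^2\}\\
&-\frac\beta{2\rho}\|Dz^\circ\|^2-\frac{\beta\omega}2\|z^\circ\|^2-C\epsilon^4\beta m.
\end{aligned}
$$

We have $\|Dz^\circ\|^2=mz_0^2+4\epsilon^2z_0^2\mathrm{mc}(G)+O(\epsilon^4m)$. The edge groups contribute $2\beta\epsilon^2z_0^2\mathrm{mc}(G)+O(\epsilon^4\beta m)$ to the second term. Substituting gives (17). ∎

### C.3 The reduction

Define the non-negative deficit

$$
\Delta(z)=c_2\epsilon^2\{\mathrm{mc}(G)-\operatorname{cut}(z)\}+c_3\|d(z)\|^2.
$$

On the event of Lemma 3, the posterior density of $z$ is at most $\exp\{C\epsilon^4\beta m-\beta\Delta(z)\}$. For small $\epsilon$,

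$$
\int e^{-\beta c_3\|d(z)\|^2/2}\,dz\le\{8\pi/(\beta c_3)\}^{m/2}\le1.\tag{24}
$$

Therefore $\mathbb E(e^{\beta\Delta/2}\mid\mathcal D_n)\le e^{C\epsilon^4\beta m}$.

Given $G$, we can write down the design and simulate the responses in polynomial time. The polynomially many digits that an algorithm reads can be generated with exponentially small total variation error. We show that each task then approximates $\mathrm{mc}(G)$ within $C\epsilon^2m$. Take $c=\epsilon^4$.

*(a)* By Markov's inequality, a posterior draw has $\operatorname{cut}(z)\ge\mathrm{mc}(G)-C\epsilon^2m$, except with probability $e^{-\epsilon^4\beta m}$. The algorithm therefore returns such a cut with probability at least $\delta-3/m-e^{-\epsilon^4\beta m}$. Repeat the experiment $O(1/\delta)$ times and keep the best cut.

*(b)* We have $Z=(2\pi s^2)^{-p/2}(\lambda\sqrt\beta)^m\int W$. By (16), (17) and (24),

$$
\log\int W=A+\beta c_2\epsilon^2\mathrm{mc}(G)+O(\epsilon^4\beta m).
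$$

Since $cp\le3\epsilon^4\beta m$, the estimate of $\log Z$ determines $\mathrm{mc}(G)$ within $C\epsilon^2m$.

*(c)* Jensen's inequality gives $\mathbb E(\Delta\mid\mathcal D_n)\le C\epsilon^4m$. Also,

$$
|z^\top Lz-4z_0^2\operatorname{cut}(z)|\le C(\sqrt m\,\|d\|+\|d\|^2).
$$

Hence $\mathbb E(z^\top Lz\mid\mathcal D_n)=4z_0^2\mathrm{mc}(G)+O(\epsilon^2m)$. The accuracy in (c) implies that $\widetilde\Sigma+\widetilde\mu\widetilde\mu^\top$ lies between $1-3c$ and $1+3c$ times $\Sigma+\mu\mu^\top$. It therefore determines this expectation within $Ccm$.

Choose $\epsilon$ so that $C\epsilon^2<\delta_0$, and then choose $k_0$ as in Lemma 3. For large $m$, each reduction succeeds with probability at least $2/3$. By Section 2.2, $\mathrm{NP}=\mathrm{RP}$. ∎

## D Proof of Theorem 4

Here $X^\top X=\operatorname{diag}(2k\beta,kI)$ and $\zeta=\tau=\{1+1/(2\beta)\}/k$, so (I) to (III) hold. We use the original coordinates $(z,\eta)$. The non-zero entries of $\bar S$ are

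$$
\bar S_{gg}=k(1+z^2+\eta_g^2),\qquad
\bar S_{zg}=2kz\eta_g,\qquad
\bar S_{zz}=k\beta(\kappa+\beta z^2)+\sum_g\bar S_{gg}.
$$

We have $\widehat z\sim\mathcal N(0,\{\rho+1/(4k)\}/\beta)$ and $\|\widehat\eta\|^2=O_p(p/k)$. By (7), $\beta\widehat s^2\to\rho$ in probability, so $\widehat t=\widehat z/\widehat s$ is asymptotically standard normal. With probability tending to one, the $\eta$-block of the sandwich covariance is at most $2I/k$.

**Step 1: reduction to one dimension.** Let $(\widetilde z,\widetilde\eta)$ be the point $\widehat\theta+\widehat Ru$, expressed in the original coordinates. For standard normal $u$, its covariance is the sandwich covariance. With probability tending to one, therefore, $|\widetilde z|\le CU/\sqrt\beta$ and $\|\widetilde\eta\|\le CU/\sqrt k$ for all $\|u\|\le U$.

On this set, the Schur complement formula gives

$$
\log\det\bar S=\text{constant}+\beta\log(1+\widetilde z^2)+O(U^2/k).
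$$

By (7), $|\log\det S-\log\det\bar S|\le Cr_n$. The prior factor for $\widetilde\eta$ is $1+O(U^2/k)$. Thus $\nu$ is within $o_p(1)$ in total variation of the law with density proportional to

$$
e^{-\|u\|^2/2}(1+\widetilde z^2)^{\beta/2}e^{-\widetilde z^2/(2s^2)}\,\mathbf 1\{\|u\|\le U\}.
$$

First omit the indicator. The component of $u$ orthogonal to the direction defining $\widetilde z$ is then standard normal. The density of $\widetilde z$ is proportional to

$$
\exp\Big[\beta\Big\{\tfrac12\log(1+z^2)-\frac{z^2}{2\rho}+o_p(1)(1+z^2)\Big\}\Big],
$$

with $o_p(1)$ uniform in $z$. It follows that $\widetilde z^2$ concentrates at $(\rho-1)_+$. Hence $\|u\|^2=O_p(p)$, which justifies omitting the indicator.

By (10), the slope coordinate of $\Gamma(u)$ differs from $\widetilde z$ by at most $CU^2/\sqrt{k\beta}=o_p(\widehat s)$. By Theorem 1, it suffices to study $T=\widetilde z/\widehat s$. Its density is proportional to $e^{\widehat tt}g_n(t)$, where

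$$
g_n(t)=\exp\Big\{-\frac{t^2}2+\frac\beta2\log(1+\widehat s^2t^2)-\frac{\widehat s^2t^2}{2s^2}\Big\}.
$$

The function $g_n$ is even. It converges in probability to $e^{(\rho-1)t^2/2}$, uniformly on compact sets.

**Step 2: the case $\rho<1$.** Since $g_n(t)\le e^{-(1-\beta\widehat s^2)t^2/2}$, dominated convergence shows that the law of $T$ is within $o_p(1)$ of

$$
\mathcal N\Big(\frac{\widehat t}{1-\rho},\frac1{1-\rho}\Big).
$$

The posterior probability of $\{z\le0\}$ is therefore $\Phi(-\widehat t/\sqrt{1-\rho})+o_p(1)$. The interval covers zero when this probability lies in $[\alpha/2,1-\alpha/2]$. This gives the stated coverage.

**Step 3: the case $\rho\ge1$.** The limit of $g_n$ is at least 1, so the normalizing integral diverges and $|T|\to\infty$ in probability. Given $|T|$, the sign of $T$ disagrees with that of $\widehat t$ with probability at most $e^{-2|\widehat tT|}$. The posterior probability of $\{z\le0\}$ is thus $\mathbf 1\{\widehat t<0\}+o_p(1)$, and the coverage tends to zero. With Step 1, this also gives the stated concentration point.

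**Step 4: the corrected posterior.** Under $\nu_0$, the factor $(1+\widetilde z^2)^{\beta/2}$ is absent. The law of $T$ is then within $o_p(1)$ of $\mathcal N(\widehat t,1)$ for every $\rho$, and the coverage tends to $1-\alpha$. ∎
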